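# No Fully Black-Box Construction of Topology-Hiding Decentralized Optimization from Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully decentralized network each agent knows only its neighbors, and the neighbor lists are themselves private data. Homomorphic encryption is known to let the agents compute an optimum while hiding these lists. It has been open whether oblivious transfer, which suffices for secure computation on a public network, can do the same. We prove that it cannot if the construction is fully black-box and has no trusted setup. The same holds for public-key encryption and trapdoor permutations. For every fixed $N\ge1400$, the impossibility holds for scalar least squares, and even for broadcast, on rings of $N$ agents of which at most $25\sqrt N$ are honest-but-curious. It persists when the agents have a random oracle and ideal secure computations between nearby agents, provided these computations do not themselves call the oracles. As usual in black-box separations, the adversary makes polynomially many queries and is otherwise computationally unrestricted.

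## I. Introduction

Rendezvous, source localization and distributed regression all lead to problems of the form

$$\min_{y}\ \sum_{i=1}^N f_i(y),\tag{1}$$

where $f_i$ is private to agent $i$ and each agent communicates only with its neighbors. Zhang, Ahmad and Wang [1] proposed to protect such a computation by Paillier encryption, with no third party. In their protocol two neighbors use the homomorphism to evaluate a secretly weighted difference of their states, and the result is decrypted on the same edge. Their motivation is that conventional cryptography does not carry over directly to a fully decentralized setting. We ask whether this is an actual barrier.

If only the objectives are secret, it is not. The agents can flood their neighbor lists and then run a generic protocol based on oblivious transfer (OT) on finite descriptions of the objectives [2], [3]. This publishes the network, however. In localization and rendezvous, edges are typically determined by proximity, so the network discloses information about the positions that were to be protected. Topology privacy is also studied in networked control [4].

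Computation that hides the network is called *topology hiding* [5]. It is possible against any number of honest-but-curious agents on rings and trees under the decisional Diffie–Hellman assumption [6], and on all graphs under that assumption or quadratic residuosity [7]. These protocols pass a homomorphic ciphertext over many hops and transform it at each one. General assumptions suffice for bounded degree and logarithmic diameter [5], and constant-round, constant-overhead two-party computation suffices for all graphs [8]. The last two constructions run the code of a cryptographic primitive inside a secure computation.

The known lower bounds show that topology-hiding broadcast on suitable graph classes implies OT [9], and implies key agreement even with one curious agent [10]. Weaker assumptions are studied for one curious agent in [11] and for diameter two in [12]. None of these results shows that OT is insufficient. Whether it suffices is the question pursued in [8].

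*Contributions:* We answer this question negatively for fully black-box constructions without trusted setup. For every fixed $N\ge1400$, no such construction from OT, public-key encryption or trapdoor permutations hides an $N$-agent ring from all honest-but-curious coalitions of at most $25\sqrt N$ agents. For large $N$ the result thus holds with almost all agents honest. Our model also grants an ideal version of the single-edge homomorphic step of [1], and the impossibility remains.

The proof examines the first time that two distant agents use the same unpredictable oracle entry, such as the one linking a plaintext to its ciphertext. Until that time the oracle can be replaced by local randomness. An entropy inequality shows that a process with only local randomness cannot create such an agreement without exposing a route between the two agents. A coalition of order $\sqrt N$ witnesses the event often enough to beat guessing.

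The oracle methodology is due to Impagliazzo and Rudich [13], and we use the terminology of [14]. Learning likely queries by sample executions is a standard device; see [15]. Our entropy potential is Han's dual total correlation [16]. The closest earlier impossibility results are [9]–[11].

## II. Topology Hiding with Ideal Conventional Cryptography

### A. Problem Formulation

The number of agents $N$ is fixed and the security parameter $\lambda$ tends to infinity. The terms "polynomial" and $o(1)$ refer to $\lambda$. Their constants and exponents may depend on $N$.

A *ring* $G$ is a cyclic order of the agents $1,\dots,N$. Each agent is told $N$, $\lambda$, its identity, its input, and the identities of its predecessor and successor. Distance is measured along the shorter side of the ring. We consider (1) with

$$f_i(y)=\tfrac12(y-\theta_i)^2,\qquad \theta_i\in\{0,\dots,2^\lambda-1\}.\tag{2}$$

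The proofs use only inputs with $\theta_2=\dots=\theta_N=0$. They therefore apply equally to the broadcast of a $\lambda$-bit string by agent 1.

### B. The Oracle and the Protocols

For each $k\ge1$ and each binary string $j$, the oracle contains an independent uniformly random permutation $\pi_{k,j}$ of $\{0,1\}^k$. An *entry* is a tuple $(k,j,u,v)$ with $\pi_{k,j}(u)=v$. It is returned by the *forward lookup* $(k,j,+,u)$ and by the *inverse lookup* $(k,j,-,v)$.

An ideal trapdoor permutation, with trapdoor $d\in\{0,1\}^k$, is given by

$$\mathrm{Gen}(d)=\pi_{k,\emptyset}(d),\qquad \mathrm{Eval}(p,u)=\pi_{k,p}(u),\qquad \mathrm{Inv}(d,v)=\pi^{-1}_{k,\mathrm{Gen}(d)}(v).\tag{3}$$

The bits $\pi_{1,j}(0)$ with $|j|\ge2$ form an independent random oracle, which also provides a common random string.

Each agent keeps a *history*, which starts with its initial information. A protocol consists of polynomially many steps, in a schedule that depends only on $N$ and $\lambda$. In each step one agent appends a symbol of polynomial length to its history. There are three kinds of steps:

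1. *Coins.* The symbol is a random string.
2. *Lookup.* The symbol is the answer to a lookup determined by the agent's own history.
3. *Local computation.* The symbol is a prescribed function of the histories of the agents within distance two. This function makes no lookups.

Receiving a message is a step of the third kind. Any synchronous polynomial-time protocol using (3) can be put in this form by padding its rounds and ordering the agents by identity within each round. The third kind also includes ideal secure computation between neighbors. For instance, the Paillier exchange of [1] is designed to give agent $i$ the value $b_{j\to i}(x_j-x_i)$, which is a function of two adjacent histories.

**Assumption 1.** The agents' coins are independent of each other and of the oracle, and the agents have no initial information beyond that in Sec. II-A. In particular, no keys are distributed in advance.

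**Assumption 2.** For every ring and all inputs, with probability at least $2/3$ every agent outputs the minimizer with error less than $1/(2N)$.

**Definition 1.** An *admissible adversary* for a coalition $C$ receives the final histories of the members of $C$. It may make polynomially many forward lookups. It may also run the protocol privately polynomially many times, with the same oracle and with rings and inputs of its choice. Its computation is otherwise unrestricted.

If the protocol makes inverse lookups only through $\mathrm{Inv}$, then so does an admissible adversary. It never inverts without a trapdoor.

**Definition 2.** A protocol *hides the ring from $C$* if the following holds for every admissible adversary $\mathcal A$ and every two rings $G,G'$ that give each member of $C$ the same predecessor and successor:

$$\max_\theta\big|\Pr[\mathcal A=1\mid G,\theta]-\Pr[\mathcal A=1\mid G',\theta]\big|=o(1).$$

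The probabilities include the choice of the oracle. The two experiments have the same objectives and the same optimum, so this requirement is weaker than the usual simulation-based one.

### C. Main Results

**Theorem 1.** *Let $N\ge1400$. For every protocol of Sec. II-B satisfying Assumptions 1 and 2, there is a coalition of at most $25\sqrt N$ agents from which it does not hide the ring.*

The coalitions have a simple shape. A *layout* is a set of $t\ge3$ intervals of four positions in $\mathbb Z_N$, with at least two positions between any two intervals. When agents are placed at the positions, each interval holds a *block* of the coalition. The honest stretches between blocks are *gaps*. A *link* is an ordered pair $(B,B')$ of blocks such that $B'$ is the next block after $B$ around the ring.

Place the agents uniformly at random. The coalition's neighbor lists reveal $t$ disjoint strings of six agents, each consisting of a block and its two neighbors. Exchanging two such strings does not change these lists. Given the lists, the cyclic order of the blocks is therefore uniform. A guess based on them alone names a link, or a directed path of two links, with respective probabilities

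$$\frac1{t-1}\qquad\text{and}\qquad\frac1{(t-1)(t-2)}.\tag{4}$$

**Theorem 2.** *Let $N\ge1400$, $m=\lfloor N/18\rfloor$ and $2\le h\le m$. There is a distribution on layouts with $3h$ blocks that has the following property. For every protocol as in Theorem 1, if the agents are placed uniformly at random, $\theta_1$ is uniform and the other inputs are zero, then an admissible adversary names a link with probability at least*

$$\frac{h(h-1)}{120\,m^2}-o(1).$$

For a coalition holding a fixed fraction of the agents, the main term stays bounded away from zero as $N$ grows, whereas guessing succeeds with probability $O(1/N)$.

A *fully black-box construction* [14] consists of a polynomial-time protocol and a polynomial-time reduction, both using a primitive as an oracle. The protocol must be correct for every implementation of the primitive. Given oracle access to any adversary that breaks the protocol, efficient or not, the reduction must break that implementation.

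**Corollary 1.** *Let $N\ge1400$. Without trusted setup, there is no fully black-box construction from trapdoor permutations, public-key encryption or oblivious transfer of a protocol for (1)–(2), or for $\lambda$-bit broadcast, that is topology hiding on $N$-agent rings against honest-but-curious coalitions of at most $25\sqrt N$ agents.*

These three results are proved in Sec. IV.

## III. An Attack That Recovers Hidden Links

Fix a protocol. Let $\theta_1$ be uniform, regard it as part of agent 1's coins, and set the other inputs to zero. Append one final lookup for each agent: it rounds $N$ times its output to an integer, reduces it modulo $2^\lambda$, and applies $\mathrm{Gen}$. A coalition can perform its members' added lookups itself.

Let $q$ be the total number of lookups in an execution, and set

$$\varepsilon=\frac{(\lambda q)^{-(2N+1)}}{2q},\qquad M=\lceil\lambda/\varepsilon\rceil,\qquad \Lambda=\lambda q^2(N!\,M+1).\tag{5}$$

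The quantities $1/\varepsilon$, $M$ and $\Lambda$ are polynomially bounded.

### A. The First Distant Agreement

We divide the oracle into *cells*. If $2^k<\Lambda$, the whole permutation $\pi_{k,j}$ is one cell, with the single *name* $(k,j)$. Otherwise each entry of $\pi_{k,j}$ is a cell, and its two names are the two lookups that return it.

From now on a lookup specifies a name, and the whole cell is recorded in the history. The protocol ignores the extra information. An admissible adversary can supply it for the coalition by at most $q\Lambda$ forward lookups.

The adversary runs the protocol $M$ times on every ring, with fresh coins each time. Let $T$ be the set of cells returned in these runs, so that $|T|\le N!\,Mq$. Call $T$ *good* if, for the given oracle and for every ring, it contains each cell that an execution returns with probability at least $\varepsilon$. There are at most $q/\varepsilon$ such cells per ring. Hence

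$$\Pr[T\text{ is not good}]\le N!\,(q/\varepsilon)e^{-\lambda}=o(1).\tag{6}$$

In the execution under attack, a lookup *hits* another agent if it names a cell outside $T$ that was previously returned to that agent. The hit is *far* if the two agents are at distance at least three. Let $\tau$ be the first step with a far hit, and let $\tau=\infty$ if there is none. Neither $T$ nor $\tau$ depends on the coalition.

**Lemma 1.** *On every ring, $\Pr[\tau<\infty]\ge2/3-o(1)$.*

*Proof:* By Assumption 2, with probability at least $2/3$ all agents finish by looking up $\mathrm{Gen}(\theta_1)$. For large $\lambda$ we have $2^\lambda\ge\Lambda$, so this entry is a cell. Since $\theta_1$ is independent of $T$, the cell belongs to $T$ with probability at most $N!\,Mq\,2^{-\lambda}$. If it does not, then of two agents at distance three, the later one hits the earlier. ∎

### B. Replacing the Oracle by Local Randomness

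Given $G$ and $T$, define the *local execution* by answering each lookup as follows:

- If a cell of $T$ has the requested name, return it.
- Otherwise, if an agent within distance two holds a cell with that name, return the earliest such cell.
- Otherwise, sample a fresh cell. Use a uniform permutation if $2^k<\Lambda$, and a uniform value for the missing side of the entry if $2^k\ge\Lambda$.

These answers need not be consistent with any oracle. We extend the protocol arbitrarily to inconsistent histories.

**Lemma 2.** *The real and local executions can be coupled, conditionally on $T$, so that with probability at least $1-1/\lambda$ they agree at all steps before $\tau$.*

*Proof:* Given $T$, the permutations are uniform subject to containing its cells. We may therefore sample the rest of the real oracle as it is queried.

Suppose the executions agree so far, and consider a lookup before $\tau$. If it names a cell of $T$, the answers agree. If it names another previously returned cell, all holders of that cell are within distance two, and the answers again agree.

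A new small permutation is uniform in both executions. For a new entry of a large permutation, the real answer is uniform on a set that omits at most $|T|+q$ values. It can be coupled to the local answer with error at most $(|T|+q)/\Lambda$. Summing over the $q$ lookups and using (5) proves the claim. ∎

### C. The Attack

Fix a coalition arising from a layout. Let $\mathcal F$ be the set of rings consistent with its neighbor lists. In each of them every gap has at least two agents, so a hit between different blocks is far.

Let $H_1$ be the event that $\tau<\infty$ and the lookup at step $\tau$ is made in a block $U$ and hits a member of another block $W$. The block $W$ is unique: all previous holders of the cell are within distance two of each other, since no earlier hit was far. Let $H_2\subseteq H_1$ be the event that, in addition, neither $(U,W)$ nor $(W,U)$ is a link.

Fix a coupling from Lemma 2 for each ring. Let $E$ be the event that $H_1$ holds, $T$ is good, and the two executions agree before $\tau$. For $G\in\mathcal F$ define

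$$Q_G(T,s,x)=\Pr\nolimits_G[\text{the table is }T,\ E\text{ holds},\ \tau=s,\ \text{the coalition's histories before step }s\text{ are }x].\tag{7}$$

This probability averages over the oracle, so evaluating it requires no lookups.

---

**Algorithm I**

**Initial Setup:** Build $T$ as in Sec. III-A.

**Input:** The histories of the coalition.

**Output:** A guessed link and a guessed directed path of two links.

1. Find the first step $s$ at which a member of some block $U$ hits a member of another block. If there is none, guess arbitrarily and stop.
2. Let $x$ be the coalition's histories before step $s$. Choose $\hat G\in\mathcal F$ maximizing $Q_{\hat G}(T,s,x)$, with a fixed rule for ties.
3. Toss a fair coin. On heads, output the paths of one and of two links that start at $U$ in $\hat G$. On tails, output those that end at $U$.

---

**Theorem 3.** *Algorithm I is admissible. For every $G\in\mathcal F$ and $\ell\in\{1,2\}$, its guessed path of $\ell$ links is a path of links of $G$ with probability at least $\frac12\Pr_G[H_\ell]-o(1)$.*

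*Proof:* See the Appendix. ∎

**Remark 1.** The adversary cannot tell whether the hit it sees is the first far hit in the whole network, and it does not need to. Theorem 3 counts only executions in which it is. Nothing is claimed about executions in which distant honest agents have already established a secret.

## IV. Privacy Analysis

It remains to choose layouts that often witness the first far hit, wherever the protocol puts it.

Let $m=\lfloor N/18\rfloor$. Starting at a uniformly random position $\rho\in\mathbb Z_N$, mark $m$ consecutive *sections* of 18 positions. Each section has three *slots*, at offsets $0$–$3$, $6$–$9$ and $12$–$15$. Choose $h$ sections uniformly at random and take their $t=3h$ slots as the layout. The coalition then has $12h$ members.

Independently, place the agents uniformly and run the protocol. If $\tau<\infty$, consider two positions: that of the agent acting at step $\tau$, and that of the lowest-numbered agent it hits at distance at least three. This pair is independent of $\rho$ and of the chosen sections. Define two disjoint events:

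- $A_1$: the two positions lie in different slots of one section.
- $A_2$: one lies in the middle slot of a section, and the other lies in a slot of a different section.

**Lemma 3.** *For $N\ge1400$, $\Pr[A_1]+\Pr[A_2]\ge1/60-o(1)$.*

*Proof:* Fix the two positions and write them as $a$ and $a+D$, with $3\le D\le N/2$. Set $\alpha=6$ if $D\equiv1$ or $2\pmod 6$, and $\alpha=9$ otherwise. In both cases $\alpha+D>9$, and $\alpha+D$ is congruent to $0,1,2$ or $3$ modulo 6.

Suppose that $a-\rho\equiv18i+\alpha\pmod N$ for an integer $i\ge0$ with $18i+\alpha+D<18m$. Then $a$ is in a middle slot and $a+D$ is in a different slot, so $A_1$ or $A_2$ holds. The number of such values of $\rho$ is at least

$$\frac{18m-\alpha-D}{18}\ge\frac{N/2-26}{18}\ge\frac N{40}.$$

Multiplying the probability $1/40$ by the bound of Lemma 1 completes the proof. ∎

If the sections involved are chosen, then $A_1$ implies $H_1$. Likewise $A_2$ implies $H_2$, because a middle block is linked only to the other two blocks of its section. Therefore

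$$\Pr[H_1\cap A_1]\ge\frac hm\Pr[A_1],\qquad \Pr[H_2\cap A_2]\ge\frac{h(h-1)}{m^2}\Pr[A_2].\tag{8}$$

*Proof of Theorem 2:* Since $H_2\subseteq H_1$, Lemma 3 and (8) give

$$\Pr[H_1]\ge \frac{h(h-1)}{60m^2}-o(1).$$

Apply Theorem 3 with $\ell=1$ and average over the finitely many layouts and placements. ∎

*Proof of Theorem 1:* Take $h=\lceil2\sqrt N\rceil$. For $N\ge1400$ we have

$$h\le m,\qquad 12h\le25\sqrt N,\qquad m/h^2\le1/72.$$

Suppose that the protocol hides the ring from every coalition of size $12h$. Algorithm I has finitely many possible outputs. By Definition 2, averaged over $\theta_1$, its output distributions on any two rings of $\mathcal F$ differ by $o(1)$. Its success probabilities are therefore at most those in (4), up to $o(1)$. Theorem 3 gives

$$\Pr[H_1]\le\frac2{3h-1}+o(1)\le\frac1h+o(1),$$

$$\Pr[H_2]\le\frac2{(3h-1)(3h-2)}+o(1)\le\frac1{2h^2}+o(1).$$

Combining these bounds with (8) and Lemma 3, we obtain

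$$\frac1{60}\le\frac m{h^2}+\frac{m^2}{h^4}+o(1)\le\frac1{72}+\frac1{72^2}+o(1).$$

This is false for large $\lambda$. ∎

*Proof of Corollary 1:* Suppose there is a construction from trapdoor permutations on $\{0,1\}^k$, and instantiate it with (3). Theorem 1 gives a coalition, two rings, a sequence of inputs and an admissible adversary $\mathcal A$ with advantage at least some $\gamma>0$ for infinitely many $\lambda$.

For each such $\lambda$, the advantage for a fixed oracle is at least $\gamma/2$ on a set of oracles of measure at least $\gamma/2$. By the reverse Fatou lemma, there is a set of oracles of positive measure on which this happens infinitely often. On this set, the reduction using $\mathcal A$ must invert (3) with non-negligible probability.

At key length $k$, however, the reduction and its calls to $\mathcal A$ together make only polynomially many forward lookups and calls to $\mathrm{Inv}$. Such an algorithm inverts a random challenge with probability at most $\mathrm{poly}(k)2^{-k}$, averaged over the oracle, since it must guess the trapdoor or the preimage. By Markov's inequality and the Borel–Cantelli lemma, its success probability is negligible for almost every oracle. This is a contradiction.

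Finally, public-key encryption and honest-but-curious OT have fully black-box constructions from trapdoor permutations on $\{0,1\}^k$ [17, Secs. 5.3 and 7.3]. A construction from either primitive, or from both, would compose with these to give one from trapdoor permutations. ∎

**Remark 2.** The proof uses the fact that an agent sees every oracle entry consulted on its behalf. This holds for key generation, evaluation and inversion in (3). It fails for an ideal homomorphic operation, which would consult the entry behind a ciphertext without revealing the plaintext. It also fails when encryption is evaluated inside a secure computation. The protocols of [6], [7] and of [5], [8] avoid the impossibility in these two ways, respectively.

**Remark 3.** The results do not exclude non-black-box constructions from OT, constructions with a public-key infrastructure, or black-box security against smaller coalitions. We do not know whether the order $\sqrt N$ is optimal. Algorithm I is efficient in its queries only, and is not offered as a practical attack.

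## V. Conclusions

Oblivious transfer suffices for secure computation on a public network. We have shown that, used in a fully black-box way and without trusted setup, it does not suffice when the network is private. This holds for scalar least squares on rings of any fixed size $N\ge1400$, with at most $25\sqrt N$ curious agents. Adding ideal secure computation between neighbors does not help unless that computation can call the primitive. Together with the positive results of [6], [7], this identifies a task in decentralized optimization that homomorphic encryption over many hops accomplishes and black-box conventional encryption cannot.

## Appendix: Proof of Theorem 3

We first show that, in a local execution, each new symbol of a block depends on at most one other block (Lemma 4). We deduce that a distribution plausible under two rings carries little information between blocks that are not joined by common links (Lemma 5). A hit carries much more information than this. Hence the maximum-likelihood ring shares a route with the true ring (Lemma 6).

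Fix $T$, and write $P_G$ for the law of the coalition's histories in the local execution on $G\in\mathcal F$. All random variables below have finite range.

**Lemma 4.** *Consider a step of one of the last two agents of a block $B$. Under $P_G$, the conditional law of its symbol given the coalition's current histories depends only on the histories of $B$ and of the next block in $G$. For the first two agents of $B$, the same holds with the previous block.*

*Proof:* The joint probability of all agents' histories is a product of one transition probability per step. In the local execution, each of these involves only the five consecutive agents centered at the acting agent. Since blocks have four agents, these five meet exactly one gap and lie in the union of that gap and its two adjacent blocks. Assign the transition probability to that gap.

Summing over the honest histories now expresses the probability of the coalition's current histories as a product

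$$\prod_{(B,B')\text{ a link of }G}\phi_{B,B'}(x_B,x_{B'}).$$

A step of an honest agent changes no factor, because its transition probabilities sum to one. A step of a coalition member changes only the factor of the gap to which that step is assigned. This is the following gap for the last two agents of a block, and the preceding gap for the first two. The required conditional probability is the ratio of the new factor to the old one. ∎

For $G,G'\in\mathcal F$, keep only the directed links common to both rings. Call the resulting connected sets of blocks *groups*. If there is more than one group, each is a directed path, possibly consisting of one block.

**Lemma 5.** *Fix a step $s$, and let $X$ denote the coalition's histories before it. Let $\nu$ be a probability distribution for $X$ such that*

$$\nu(x)\le\delta^{-1}\min\{P_G(x),P_{G'}(x)\}\qquad\text{for all }x,$$

*where $0<\delta\le1$. If blocks $U$ and $W$ lie in different groups, then*

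$$I_\nu(X_U;X_W)\le2t\log(1/\delta).$$

*Proof:* Number the groups $1,\dots,g$, with $U$ in the first. All entropies are taken under $\nu$. Write $X_i$ for the current histories of group $i$ and $X_{-i}$ for those of the other groups. We follow the dual total correlation

$$\Phi=H(X_1,\dots,X_g)-\sum_{i=1}^gH(X_i\mid X_{-i})$$

through the coalition's steps. Initially $\Phi=0$.

Suppose that a member of group $c$ appends the symbol $Y$. The joint entropy and the term with $i=c$ both increase by $H(Y\mid X_1,\dots,X_g)$. Each other term decreases by $I(Y;X_i\mid X_{-i})$. Thus the increase of $\Phi$ is

$$\sum_{i\ne c}I(Y;X_i\mid X_{-i}).\tag{9}$$

We claim that for each $i\ne c$, the conditional law of $Y$ does not depend on $X_i$ under at least one of $P_G$ and $P_{G'}$. Suppose that $Y$ belongs to one of the last two agents of a block $B$; the other case is symmetric. Let $B_1$ and $B_2$ be the blocks following $B$ in $G$ and in $G'$.

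- If $B_1=B_2$, this block belongs to group $c$.
- If $B_1\ne B_2$, neither has an incoming link common to both rings. They are then the first blocks of two different groups, so group $i$ contains at most one of them.

In both cases Lemma 4 proves the claim.

Define the divergence at this step by

$$\kappa=\mathbb E_\nu\, \mathrm{KL}\big(\nu(Y\mid X_1,\dots,X_g)\,\big\|\,P_G(Y\mid X_1,\dots,X_g)\big),$$

and define $\kappa'$ in the same way with $G'$. If the conditional law under $P_G$ is a function $R(\cdot\mid X_{-i})$ of $X_{-i}$ alone, then

$$\kappa=I(Y;X_i\mid X_{-i})+\mathbb E_\nu\,\mathrm{KL}\big(\nu(Y\mid X_{-i})\,\big\|\,R(Y\mid X_{-i})\big)\ge I(Y;X_i\mid X_{-i}).$$

The same holds for $\kappa'$ and $P_{G'}$. By the claim, (9) is at most $t(\kappa+\kappa')$.

By the chain rule, the sum of $\kappa$ over the coalition's steps before $s$ is $\mathrm{KL}(\nu\|P_G)\le\log(1/\delta)$. The same bound holds for the sum of $\kappa'$. Hence $\Phi\le2t\log(1/\delta)$ just before step $s$.

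Finally, since conditioning reduces entropy,

$$H(X_1,\dots,X_g)\ge H(X_1)+\sum_{i\ge2}H(X_i\mid X_{-i}).$$

It follows that $\Phi\ge I(X_1;X_{-1})\ge I(X_U;X_W)$. ∎

On the support of $Q_G$, the triple $(T,s,x)$ determines the blocks $U$ and $W$ of the hit. Let $S(G,G')$ be the set of such triples for which $U$ and $W$ lie in different groups of the pair $G,G'$.

**Lemma 6.** *For all $G,G'\in\mathcal F$,*

$$\sum_{(T,s,x)\in S(G,G')}\min\{Q_G(T,s,x),\,Q_{G'}(T,s,x)\}\le N/\lambda.$$

*Proof:* Fix a table $T$ of positive probability and a lookup step $s$ of a coalition member. This determines $U$. Fix also a block $W$ in a different group. On the histories $x$ for which step $s$ hits $W$, put

$$\mu(x)=\frac{\min\{Q_G(T,s,x),\,Q_{G'}(T,s,x)\}}{\Pr[T]},$$

and put $\mu(x)=0$ elsewhere. Let $\delta$ be the total mass of $\mu$. If $\delta>0$, let $\nu=\mu/\delta$.

On the event $E$, the real histories before $\tau$ equal the local ones. Hence $\mu\le\min\{P_G,P_{G'}\}$, and Lemma 5 applies to $\nu$.

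Let $Z$ be the name looked up at step $s$. It is a function of $X_U$. Under $\nu$ it is also one of at most $2q$ names determined by $X_W$. Therefore

$$H_\nu(Z)\le I_\nu(X_U;X_W)+\log(2q)\le2t\log(1/\delta)+\log(2q).\tag{10}$$

To bound $H_\nu(Z)$ from below, fix a name $z$ and condition on the oracle and on $T$. The coins of the real execution are independent of both. If $T$ is good and $z$ names no cell of $T$, the execution looks up $z$ with probability less than $\varepsilon$. Both conditions hold on the event $E\cap\{\tau=s,\ Z=z\}$. Averaging over the oracle given $T$ yields $\mu(Z=z)\le\varepsilon$, and so

$$H_\nu(Z)\ge\log(\delta/\varepsilon).\tag{11}$$

Inequalities (10) and (11) give $\delta^{2t+1}\le2q\varepsilon$. Since $t\le N$ and $\delta\le1$, the choice (5) implies $\delta\le1/(\lambda q)$. Sum over at most $q$ steps $s$ and $N$ blocks $W$, and average over $T$. ∎

We can now prove Theorem 3. Algorithm I uses the oracle only to run the protocol at most $N!\,M$ times and to make polynomially many forward lookups. It is therefore admissible.

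Let $G$ be the true ring. On the event $E$, the step found by the algorithm is $\tau$. Whenever it selects $\hat G=G'$, we have $Q_G(T,s,x)\le Q_{G'}(T,s,x)$. Summing Lemma 6 over $G'$ gives

$$\Pr\nolimits_G[E\text{ holds and }U,W\text{ lie in different groups of }G,\hat G]\le N!\,N/\lambda=o(1).$$

By (6) and Lemma 2, $\Pr_G[H_1\setminus E]=o(1)$. So, outside an event of probability $o(1)$, the event $H_1$ implies that $G$ and $\hat G$ share a directed path of links from $U$ to $W$ or from $W$ to $U$.

This path has at least one link, and on $H_2$ it has at least two. The independent coin in step 3 selects its side of $U$ with probability at least $1/2$. When it does, and $H_\ell$ holds, the guessed path of $\ell$ links belongs to $G$. ∎
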